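\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\calH}{\mathcal H}
\newcommand{\calE}{\mathcal E}
\newcommand{\calP}{\mathcal P}
\newcommand{\dd}{\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{A sharp mean-field flocking threshold for interaction potentials\\
of linear to quadratic growth in dimension $d\ge3$}
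\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider particles that align their velocities with a smooth strength comparable to $(1+|x|)^{-\beta}$ and interact through an even potential which, at large distances, is attractive with force of order $|x|^{\alpha-1}$, $1\le\alpha\le2$. Every finite system of this kind flocks. We show that in dimension $d\ge3$ the mean-field equation flocks for all such potentials and all compactly supported data if and only if $\beta\le1+\alpha/2$. In this range, and in every dimension, the support stays bounded and the velocities align in mean square, also in the presence of short-range repulsion. For larger $\beta$ and $d\ge3$ we construct a smooth, purely attractive, non-radial potential and a compactly supported atomic datum for which a vanishing amount of mass carries a positive amount of energy to infinity.
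\end{abstract}

\begin{minipage}{0.9\linewidth}\footnotesize
\textbf{AMS classification:} 35Q83, 35B40, 82C22, 93A16.
\medskip

\textbf{Keywords:} Interacting particle systems, mean-field limit, flocking, energy cascade, port-Hamiltonian systems
\end{minipage}

\section{Introduction}

This article determines how fast the velocity alignment may decay before a swarm that is held together by an attractive potential can fail to flock on the mean-field level. The particle system is
\begin{equation}\label{eq:ODE}
\ddt r_i=v_i-\bar v,\qquad
\ddt v_i=\frac1N\sum_{j=1}^N\psi(|r_i-r_j|)(v_j-v_i)-\frac1N\sum_{j=1}^N\nabla\V(r_i-r_j),
\end{equation}
where $r_i\in\R^d$ is the position relative to the center of mass and $\bar v$ is the mean velocity. Its mean-field limit reads
\begin{equation}\label{eq:MF}
\partial_tf+(v-\bar v)\cdot\nabla_rf
=\nabla_v\cdot\Big(f\int\big[\psi(|r-r'|)(v-v')+\nabla\V(r-r')\big]\,\dd f(r',v')\Big).
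\end{equation}
Jacob and Totzeck \cite{JT} wrote both equations in port-Hamiltonian form in order to apply LaSalle's principle. Their erratum with Daun and Happ \cite{DHJT} identifies compactness of the trajectories as the obstacle. For bounded forces and $\psi$ bounded away from zero, it proves that the velocities align, and it conjectures that long-range attraction keeps the second moments bounded. We study alignment and compactness for decaying $\psi$, in the following class. We write $\jp{x}=(1+|x|^2)^{1/2}$.

\begin{assumption}\label{ass}
Let $\alpha\in[1,2]$, $\beta\ge0$ and $c_0,C_0>0$.
\begin{enumerate}
\item The potential $\V\in C^1(\R^d)$ is even, $\V(0)=0$, $\nabla\V$ is locally Lipschitz continuous, and
\[
|\nabla\V(x)|\le C_0\jp{x}^{\alpha-1},\qquad x\cdot\nabla\V(x)\ge c_0|x|^\alpha-C_0 .
\]
\item The function $\psi$ is locally Lipschitz continuous and $c_0\jp{s}^{-\beta}\le\psi(s)\le C_0\jp{s}^{-\beta}$ for $s\ge0$.
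\end{enumerate}
\end{assumption}

For fixed $N$ the Hamiltonian bounds all distances, so LaSalle's principle gives flocking for every $\beta$; compare \cite{CMRT}. This bound degenerates as $N\to\infty$. We show that on the mean-field level there is a critical exponent,
\[
\beta_*:=1+\frac\alpha2 .
\]
Let $\calP_{c,0}$ be the set of compactly supported probability measures on $\R^d\times\R^d$ with $\int r\,\dd f=0$. The flocking equilibria in this set are
\[
\mathcal L=\big\{g\otimes\delta_{\bar v}\in\calP_{c,0}\mid\nabla\V*g=0\text{ on }\supp g\big\}.
\]

\begin{theorem}[flocking for $\beta\le\beta_*$]\label{thm:flock}
Let $d\ge1$ and let Assumption \ref{ass} hold with $\beta\le\beta_*$. For every $f_0\in\calP_{c,0}$ the solution of \eqref{eq:MF} satisfies
\begin{equation}\label{eq:supp}
\sup_{t\ge0}\,\max_{\supp f_t}\big(\jp{r}^\alpha+|v-\bar v|^2\big)\le C\max_{\supp f_0}\big(\jp{r}^\alpha+|v-\bar v|^2\big),
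\end{equation}
where $C$ depends only on $\alpha,\beta,c_0,C_0$ and an upper bound for the Hamiltonian of $f_0$. Moreover,
\[
\int|v-\bar v|^2\,\dd f_t\to0\quad\text{and}\quad\dist_{\mathcal W_p}(f_t,\mathcal L)\to0\qquad\text{as }t\to\infty
\]
for every Wasserstein distance $\mathcal W_p$, $1\le p<\infty$. If $x\cdot\nabla\V(x)>0$ for all $x\ne0$, then also $\max_{\supp f_t}(|r|+|v-\bar v|)\to0$.
\end{theorem}

In particular, \eqref{eq:supp} holds for \eqref{eq:ODE} uniformly in $N$. The case $\alpha=1$, $\beta=0$ confirms the conjecture of \cite{DHJT} when the attractive force is bounded away from zero at large distances.

Our main result says that beyond $\beta_*$ even mean-square alignment fails. It does so for arbitrarily small relative perturbations of the force of the model potential
\[
U(x)=\frac{\jp{x}^\alpha-1}{\alpha}.
\]

\begin{theorem}[escape of energy for $\beta>\beta_*$]\label{thm:escape}
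Let $d\ge3$, $\alpha\in[1,2]$ and $\beta>\beta_*$. Let $\psi$ satisfy Assumption \ref{ass}(2) and let $x\mapsto\psi(|x|)$ be smooth. For every $\eta\in(0,\frac12]$ there exist an even potential $\V\in C^\infty(\R^d)$ with
\begin{equation}\label{eq:close}
\V(0)=0,\qquad|\nabla\V-\nabla U|\le\eta|\nabla U|\quad\text{on }\R^d,
\end{equation}
and a purely atomic $f_0\in\calP_{c,0}$ such that the solution of \eqref{eq:MF} satisfies
\[
\inf_{t\ge0}\int|v-\bar v|^2\,\dd f_t>0,\qquad
\lim_{t\to\infty}\int|r|^p\,\dd f_t=\lim_{t\to\infty}\int|v-\bar v|^q\,\dd f_t=\infty
\]
for all $p>\alpha$ and $q>2$.
\end{theorem}

This potential satisfies Assumption \ref{ass}(1) and is strictly attractive. Hence every solution of \eqref{eq:ODE} collapses to a point, while the mean-field solution does not. The potential is not radial, and we have no uniform bound on its Hessian. For the Cucker--Smale weight $\psi(s)=\jp{s}^{-\beta}$ and $d\ge3$, the two theorems show that flocking holds throughout the class exactly when $\beta\le\beta_*$. For bounded forces the threshold is $3/2$.

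The exponent has a simple explanation. A mass $m=L^{-\alpha}$ that circles the bulk at distance $L$ has speed of order $L^{\alpha/2}$ and energy of order one. Alignment removes this energy in time $L^\beta$. Two halves of this mass can exchange energy at the rate $m^2L^{\alpha-1}L^{\alpha/2}=L^{-\beta_*}$. If $\beta>\beta_*$, one half can therefore pass almost all its energy to the other and fall into the bulk, and the process can start again. We first produce this cascade with time-dependent gyroscopic couplings, which change only the skew-symmetric part of the port-Hamiltonian structure. We then replace the couplings by one time-independent potential.

Without a potential, the threshold for unconditional flocking is $\beta=1$ \cite{CS,CFRT}. For the quadratic potential, Shu and Tadmor \cite{ST1} proved flocking of smooth hydrodynamic solutions for $\beta\le2$. In \cite{ST2} they treat convex radial potentials, in our notation for $\alpha>6/5$ and $\beta<\min\{1,\frac32\alpha-1\}$. For nonconvex confining potentials they obtain support bounds that grow in time. Ha and Wang \cite{HW} reach $\beta\le2$, with rates and for noncompact data, for purely attractive potentials of quadratic growth with bounded Hessian. The case with repulsion is described as mostly open in \cite{Ta}. We are not aware of an earlier example with positive $\psi$, a confining potential and compactly supported data in which alignment fails.

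The proof of Theorem \ref{thm:flock} builds on two ideas of \cite{ST1,ST2}: comparing the largest particle energy with the total dissipation, and adding a hypocoercive cross term. Turning a control into a potential supported near a trajectory is a known device in Hamiltonian dynamics, see \cite{FR}. The cascade is in the spirit of the one in \cite{CKSTT}, although the mechanism is different.

Section \ref{sec:model} fixes the notation, and Section \ref{sec:flock} contains the proof of Theorem \ref{thm:flock}. In Section \ref{sec:real} we convert gyroscopic couplings into potentials. Section \ref{sec:cascade} constructs the cascade and proves Theorem \ref{thm:escape}.

\section{The model and notation}\label{sec:model}

For $f_0\in\calP_{c,0}$ we may assume $\bar v=0$. The solution of \eqref{eq:MF} is $f_t=(R_t,V_t)_\#f_0$, where the characteristics start from the identity and solve
\begin{equation}\label{eq:char}
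\dot R=V,\qquad\dot V=\int\big[\psi(|R-R'|)(V'-V)-\nabla\V(R-R')\big]\,\dd f_0' ,
\end{equation}
see \cite{CCR,DHJT}. A prime denotes evaluation at the integration variable. Under Assumption \ref{ass} this is a locally Lipschitz equation of linear growth in $C(\supp f_0;\R^{2d})$, so it has a unique global solution. The Hamiltonian
\[
\calH(f)=\frac12\int|v-\bar v|^2\,\dd f+\frac12\iint\V(r-r')\,\dd f\,\dd f'
\]
obeys the energy balance
\begin{equation}\label{eq:balance}
\ddt\calH(f_t)=-D(t),\qquad D(t)=\frac12\iint\psi(|r-r'|)|v-v'|^2\,\dd f_t\,\dd f_t' .
\end{equation}

We also use finite systems with masses $m_i>0$, $\sum_im_i=1$. With $x_{ij}=x_i-x_j$ and $v_{ij}=v_i-v_j$, the \emph{coupled system} is
\begin{equation}\label{eq:coupled}
\dot x_i=v_i,\qquad\dot v_i=\sum_jm_j\big[-\psi(|x_{ij}|)v_{ij}-\nabla\V(x_{ij})+B_{ij}(t)v_{ij}\big].
\end{equation}
The \emph{couplings} $B_{ij}=B_{ji}$ are skew-symmetric $d\times d$ matrices that depend piecewise smoothly on $t$. We regard them as part of a solution. The mean velocity $\bar v$ is conserved, and we denote the center of mass by $\bar x$. Since $v_{ij}\cdot B_{ij}v_{ij}=0$, the balance \eqref{eq:balance} holds for $f_t=\sum_im_i\delta_{(x_i-\bar x,v_i)}$.

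The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\section{Flocking up to the critical exponent}\label{sec:flock}

In this section the hypotheses of Theorem \ref{thm:flock} hold and the constants have the dependence stated there. After adding a constant to $\V$ we have $\V(x)\asymp\jp{x}^\alpha$. The energy balance and Jensen's inequality give
\begin{equation}\label{eq:apriori}
\int_0^\infty D\,\dd t\le C,\qquad\int\jp{R}^\alpha\,\dd f_0\le\iint\jp{R-R'}^\alpha\,\dd f_0\,\dd f_0'\le C .
\end{equation}
Therefore the particle energy satisfies
\[
e:=\frac12|V|^2+\int\V(R-R')\,\dd f_0'\asymp|V|^2+\jp{R}^\alpha .
\]
Put $S(t)=\max_{\supp f_0}e$. We show that doubling $S$ costs a fixed amount of dissipation.

\begin{lemma}\label{lem:double}
There are $E_0,c>0$ with the following property. If $E\ge E_0$, $S(t_1)=E$, $S(t_2)=2E$ and $E\le S\le2E$ on $[t_1,t_2]$, then $\int_{t_1}^{t_2}D\,\dd t\ge c$.
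\end{lemma}

\begin{proof}
Let $L=E^{1/\alpha}\ge1$. On $[t_1,t_2]$ we have $|R|\le CL$ and $|V|\le CL^{\alpha/2}$. For a small constant $\kappa>0$ define
\[
\vartheta=\kappa L^{-\beta_*},\qquad\tilde e=e+\vartheta R\cdot V,\qquad\text{so that}\quad|\tilde e-e|\le C\kappa\le1 .
\]
We abbreviate $\psi=\psi(|R-R'|)$ and omit $\dd f_0'$. Since $\int V'=0$, we have $q:=\int\psi|V-V'|^2\ge cL^{-\beta}|V|^2$. From \eqref{eq:char},
\begin{equation}\label{eq:edot}
\dot e=-\frac q2+\frac12\int\psi\,(|V'|^2-|V|^2)-\int\nabla\V(R-R')\cdot V' .
\end{equation}
Assumption \ref{ass} and Young's inequality give $R\cdot\nabla\V(R-R')\ge c\jp{R-R'}^\alpha-C\jp{R'}^\alpha$. Hence
\begin{equation}\label{eq:vir}
\ddt(R\cdot V)\le C|V|^2-ce+C+|R|\int\psi|V-V'| .
\end{equation}
The Cauchy--Schwarz inequality, $\beta\le\beta_*$, $\alpha\le\beta_*$ and \eqref{eq:apriori} yield
\begin{equation}\label{eq:L1}
\Big(\int|V'|\Big)^2\le\Big(\iint|V-V'|\Big)^2\le2D\iint\frac1\psi\le CL^{\beta_*-\alpha}D .
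\end{equation}

Now evaluate at a point of $\supp f_0$ where $\tilde e$ is maximal. There $e\ge E-2$. The function $x\mapsto\int\V(x-R')$ is $CL^{\alpha-1}$-Lipschitz on the ball of radius $CL$, and $\vartheta|V'|\le C$. Thus $\tilde e'\le\tilde e$ implies
\[
\tfrac12(|V'|^2-|V|^2)\le\min\big\{|V'|^2,\,CL^{\alpha-1}|R-R'|\big\}+\vartheta|R||V-V'| .
\]
If $\beta\ge\frac12$, we bound the minimum by the geometric mean and use $\psi(s)\sqrt s\le C$. This gives $\int\psi\min\{\dots\}\le CL^{\alpha-1}\int|V'|$. If $\beta<\frac12$, we use instead $\int\psi|V'|^2\le CL^\beta D\le CED$. Furthermore,
\[
2\vartheta|R|\int\psi|V-V'|\le\frac q4+C\vartheta^2L^2\le\frac q4+C\kappa\vartheta E,\qquad\vartheta|V|^2\le C\kappa q .
\]
We fix $\kappa$ small and then $E_0$ large. At every maximum point, \eqref{eq:edot}--\eqref{eq:L1} now give
\[
\ddt\tilde e\le-c\vartheta E+CL^{\alpha-1+(\beta_*-\alpha)/2}\sqrt D+CED\le CL^{2\beta_*-2}D+CED\le CED ,
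\]
because $2\beta_*-2=\alpha$. The function $\max\tilde e$ is locally Lipschitz in time. By Danskin's theorem \cite{Da}, its right derivative is the largest value of $\ddt\tilde e$ at a maximum point. Integration gives $E-2\le CE\int_{t_1}^{t_2}D\,\dd t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flock}]
If $S$ reaches $2^k\max\{E_0,S(0)\}$, then Lemma \ref{lem:double} applies on $k$ intervals with disjoint interiors. By \eqref{eq:apriori}, $k\le C$. This proves \eqref{eq:supp}.

Consequently, we can multiply $\V$ by an even cutoff function and replace $\psi$ by $\max\{\psi,\underline\psi\}$ for a small $\underline\psi>0$ without changing the solution. Then $\V$ is bounded, $\nabla\V$ is odd, bounded and Lipschitz continuous, and $\psi$ lies between two positive constants. Under these conditions \cite[Theorem 1.3]{DHJT} states that
\[
\int|v|^2\,\dd f_t\to0,\qquad\int\Big|\int\nabla\V(r-r')\,\dd f_t'\Big|^2\dd f_t\to0 .
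\]
By \eqref{eq:supp} the trajectory is relatively compact for every $\mathcal W_p$, $p<\infty$. Both functionals are continuous on its closure, so all limit points lie in $\mathcal L$.

Finally, let $x\cdot\nabla\V(x)>0$ for $x\ne0$. Elements of $\mathcal L$ satisfy $\iint(r-r')\cdot\nabla\V(r-r')\,\dd g\,\dd g'=0$, so $f_t\to\delta_{(0,0)}$. Hence
\[
\ddot R=-\psi(|R|)\dot R-\nabla\V(R)+o(1)\qquad\text{as }t\to\infty,
\]
uniformly on $\supp f_0$. For the equation without the error term, LaSalle's principle shows that the origin is globally asymptotically stable. Given $\lambda>0$, its flow thus maps the compact set from \eqref{eq:supp} into the ball of radius $\lambda$ in some time $T$. By continuous dependence, $|(R_{t+T},V_{t+T})|\le2\lambda$ on $\supp f_0$ for all large $t$.
\end{proof}

\section{From gyroscopic couplings to potentials}\label{sec:real}

From now on $d,\alpha,\beta,\psi,\eta$ are as in Theorem \ref{thm:escape}. The force $B_{ij}v_{ij}$ is normal to the curve $t\mapsto x_{ij}(t)$. If these curves do not meet, it is therefore the gradient of a function supported in a thin tube. A \emph{pair} means an ordered pair of distinct indices.

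\begin{definition}
Let $\ell>0$. A solution of \eqref{eq:coupled} is \emph{$\ell$-admissible} if
\[
|x_{ij}(t)|>\ell\quad\text{and}\quad|B_{ij}(t\pm)v_{ij}(t)|<\frac\eta8|\nabla U(x_{ij}(t))|\qquad\text{for all }t\in\supp B_{ij}.
\]
It is \emph{$\ell$-simple on $[0,T']$} if its couplings restrict to functions in $C_c^\infty(0,T')$ and if, for $s,t\in[0,T']$,
\[
x_{ij}(t)=x_{kl}(s),\quad|x_{ij}(t)|\ge\ell\qquad\Longrightarrow\qquad s=t\ \text{ and }\ v_{ij}(t)\ne0 .
\]
\end{definition}

We \emph{split} a particle by replacing it with two particles of half its mass. Both inherit its trajectory and its couplings, and they are not coupled to each other. The result is again a solution, and both properties are preserved.

\begin{proposition}\label{prop:real}
Let $0<\ell<\ell'<\ell''$ and let $\V$ be smooth and even. Consider an $\ell$-admissible solution of \eqref{eq:coupled} on $[0,T]$ with at least three particles. Assume that it is $\ell$-simple on $[0,T']$ and that $\max_{i,j}|x_{ij}|>4\ell$ on $[T',T]$. Then arbitrarily close to it, uniformly in positions and velocities, there is a solution for a potential $\V+Z$ which is $\ell'$-admissible and $\ell'$-simple on $[0,T]$. Here $Z$ is smooth and even, and
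\[
\supp Z\subset\{\ell<|x|<\ell''\},\qquad|\nabla Z|\le\frac\eta2|\nabla U| .
\]
\end{proposition}

\begin{proof}
A \emph{crossing} is an identity $x_{ij}(t)=x_{kl}(s)$ with $(i,j,t)\ne(k,l,s)$ and $|x_{ij}(t)|\ge\ell$. We remove all crossings by perturbations so small that admissibility and the lower bound on the diameter persist. We use the following fact.

\smallskip
\noindent(T) Let $F(p,\tau)$ be a smooth map from an open subset of $\R^k\times\R^2$ to $\R^d$ with surjective differential. Since $d\ge3$, its zero set is a manifold of dimension less than $k$. Hence $F(p,\cdot)$ has no zero for almost every $p$.

\smallskip
\emph{Step 1: the initial datum.} On $(T',T]$ we multiply the couplings by a cutoff that vanishes near $T'$, near $T$ and near their points of nonsmoothness. Then they lie in $C_c^\infty(0,T)$, and the solution on $[0,T']$ is unchanged. Let $p$ be the initial datum. The flow maps are diffeomorphisms. Hence, for small $h>0$ and $p$ near the given datum, the following are submersions in $p$:
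\[
v_{ik}(t)\cos\varphi+v_{jk}(t)\sin\varphi\quad(i,j,k\text{ distinct}),\qquad
x_{ij}(t)-x_{kl}(s)\quad\big((i,j)\ne(k,l),\ |t-s|\le h\big).
\]
By (T) there are $p$ arbitrarily close to the given datum such that, on $[0,T]$,
\begin{enumerate}
\item[(i)] $v_{ik}(t)$ and $v_{jk}(t)$ are linearly independent for distinct $i,j,k$;
\item[(ii)] $x_{ij}(t)\ne x_{kl}(s)$ for distinct pairs and $|t-s|\le h$.
\end{enumerate}
If $h$ is small and $p$ is close enough, there is no crossing with $s,t\le T'$. Indeed, for $|t-s|\ge h$ this follows from simplicity and compactness. For $|t-s|\le h$ it follows from (ii) if the pairs differ. If they agree, it holds because the unperturbed $v_{ij}$ does not vanish where $|x_{ij}|\ge\ell$.

Fix such a $p$. By (i) all curves $x_{ij}$ are immersed. Together with (ii), this gives $h'>0$ such that there is no crossing with $|t-s|\le h'$. All these properties survive uniformly small perturbations of positions and velocities.

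\emph{Step 2: the couplings.} It remains to consider $t\ge T'$, $0\le s\le t-h'$ and $|x_{ij}(t)|\ge\ell$. Suppose that $|x_{in}(t)|>\ell$ for some index $n$. For small $\lambda<h'$ take $0\le\chi\in C_c^\infty(t-\lambda,t-\lambda/2)$ with $\int(t-\tau)\chi(\tau)\,\dd\tau=1$. Add $p\chi A$ to $B_{in}=B_{ni}$, where $A$ is skew-symmetric and now $p\in\R$. The state at time $s$ does not change. At $p=0$, variation of constants gives
\[
\partial_px_i(t)=m_nAv_{in}(t)+O(\lambda),\qquad\partial_px_n(t)=-m_iAv_{in}(t)+O(\lambda),
\]
and the other positions have derivative $O(\lambda)$. As $A$ varies, $Av_{in}(t)$ fills the hyperplane $v_{in}(t)^\perp$.

Let $F=x_{ij}(t)-x_{kl}(s)$. If $|x_{ij}(t)|>\ell$, we use $n=j$. For small $\lambda$, the resulting derivatives of $F$ and $\partial_tF=v_{ij}(t)$ span $\R^d$. If $|x_{ij}(t)|=\ell$, there is $n$ with $|x_{in}(t)|>2\ell$, hence $|x_{jn}(t)|>\ell$. We vary both $B_{in}$ and $B_{jn}$, and by (i) the derivatives again span $\R^d$.

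By compactness, finitely many such variations make the differentials of all the maps $F$ surjective near the set of relevant $(s,t)$, for all small parameters. By (T), arbitrarily small parameters give an $\ell$-admissible solution without crossings.

\emph{Step 3: the potential.} Choose a smooth $\zeta\colon[0,\infty)\to[0,1]$ which equals $1$ near $[0,\ell']$ and $0$ near $[\ell'',\infty)$. Put $u_{ij}=\zeta(|x_{ij}|)B_{ij}v_{ij}$. Let $\Gamma=-\Gamma$ be the union of all curves $x_{ij}([0,T])$. There are no crossings, so $u(x_{ij}(t)):=u_{ij}(t)$ defines an odd vector field on $\Gamma$. Near the compact set $\supp u$, the set $\Gamma$ is an embedded smooth curve and $u$ is a smooth normal field.

Let $\pi$ be the nearest point projection onto $\Gamma$ near $\supp u$. Take a smooth $\chi$ with $\chi=1$ near $0$, support in $[0,1)$, $0\le\chi\le1$ and $|\chi'|\le2$. For small $\lambda>0$ define
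\[
Z(x)=-\chi\big(|x-\pi x|/\lambda\big)\,u(\pi x)\cdot(x-\pi x),
\]
extended by zero. This function is smooth and even, has the required support, and satisfies $-\nabla Z=u$ on $\Gamma$. On its support,
\[
|\nabla Z(x)|\le3|u(\pi x)|+O(\lambda)\le\frac\eta2|\nabla U(x)|
\]
if $\lambda$ is small. The trajectories from Step 2 solve \eqref{eq:coupled} with potential $\V+Z$ and couplings $(1-\zeta(|x_{ij}|))B_{ij}$. This solution is $\ell'$-admissible and $\ell'$-simple.
\end{proof}

\section{The energy cascade}\label{sec:cascade}

Throughout this section $\V$ is smooth, even and satisfies \eqref{eq:close}. Constants depend only on $d,\alpha,\beta,\psi,\eta$. In particular,
\[
\V(x)\asymp x\cdot\nabla\V(x)\asymp U(x)\asymp|x|^2\jp{x}^{\alpha-2}.
\]

\subsection{Damping of a cluster}

A \emph{cluster} is a set $I$ of particles with total mass $M\ge\frac12$. Let $\bar x_I$ be its center of mass. For $k\in I$ put $\xi_k=x_k-\bar x_I$ and $w_k=\dot\xi_k$. Write $\|\xi\|^2=\sum_{k\in I}m_k|\xi_k|^2$ and
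\[
H_I=\frac12\|w\|^2+\frac12\sum_{k,l\in I}m_km_l\V(x_{kl}).
\]
Let $K\ge\max\{1,\max_k|\xi_k|\}$. Convexity of $U$ and the identity $2M\|\xi\|^2=\sum m_km_l|x_{kl}|^2$ give
\begin{equation}\label{eq:cluster}
m_kU(\xi_k)\le CH_I,\qquad\|\xi\|^2\le CK^{2-\alpha}H_I .
\end{equation}

\begin{lemma}\label{lem:damp}
There is $c_1>0$ with the following property. Suppose that there are no couplings within $I$, and let $g_k$ be the acceleration of $k\in I$ caused by the particles outside $I$. Suppose that on $[0,T]$, for constants $K\ge1$, $\gamma\ge0$ and some $\bar g(t)\in\R^d$,
\[
\max_k|\xi_k|\le K,\qquad\|g-\bar g\|\le c_1K^{-\beta}\sqrt{H_I}+\gamma .
\]
Then $\sqrt{H_I(t)}\le2\exp(-c_1K^{-\beta}t)\sqrt{H_I(0)}+CK^\beta\gamma$ on $[0,T]$.
\end{lemma}

\begin{proof}
The internal dissipation satisfies $D_I=\frac12\sum m_km_l\psi(|x_{kl}|)|v_{kl}|^2\ge cK^{-\beta}\|w\|^2$. Let $\vartheta=\kappa K^{-\beta}$ and $\tilde H=H_I+\vartheta\sum m_k\xi_k\cdot w_k$. For small $\kappa$, \eqref{eq:cluster} gives $|\tilde H-H_I|\le H_I/2$. Symmetrizing the internal forces, we obtain
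\[
\ddt\tilde H\le-D_I+\vartheta\big(C\|w\|^2-cH_I+C\sqrt{D_I}\,\|\xi\|\big)+C\|g-\bar g\|\sqrt{H_I}.
\]
Since $\beta\ge2-\alpha$, we have $C\vartheta\sqrt{D_I}\|\xi\|\le D_I/2+C\kappa\vartheta H_I$. For small $\kappa$ it follows that $\ddt\tilde H\le-c\vartheta\tilde H+C\|g-\bar g\|\tilde H^{1/2}$. Gronwall's inequality completes the proof.
\end{proof}

\subsection{One step of the cascade}

We have $\nabla U(y)=\omega(|y|)^2y$ with $\omega(\rho)=\jp{\rho}^{\alpha/2-1}$. For $\ddot y=-\nabla U(y)$, the circular orbit of radius $\rho$ has angular velocity $\omega(\rho)$ and energy
\[
\calE(\rho)=\tfrac12\rho^2\omega(\rho)^2+U(\rho).
\]
The function $\calE$ is increasing, with $\calE(\rho)\asymp\rho^\alpha$ and $\calE'(\rho)\asymp\rho^{\alpha-1}$ for $\rho\ge1$. A state $(y,\dot y)$ with energy $e=\frac12|\dot y|^2+U(y)=\calE(\rho_*)$ is called \emph{$\sigma$-circular} if
\[
\big||y|-\rho_*\big|<\sigma\rho_*,\qquad|y\cdot\dot y|/|y|<\sigma\rho_*\omega(\rho_*).
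\]

Let $\delta=\beta-\beta_*>0$ and fix $\theta$ with
\begin{equation}\label{eq:theta}
\frac1{1+\delta}<\theta<\frac2{2+\delta}.
\end{equation}
For $n\in\mathbb N$ put $L_n=2^{n/\alpha}$ and $\ell_n=L_n^{\theta/2}$. In step $n$ one particle will descend from radius $L_n$ to radius $L_n^\theta$. The lower bound on $\theta$ makes friction negligible during the descent. The upper bound ensures that the particle is absorbed by the cluster afterwards.

\begin{definition}
Let $m=2^{-n}$. A \emph{state of level $n$} consists of one particle of mass $2m$, the \emph{satellite}, and a cluster $I$ of all other particles, such that
\begin{enumerate}
\item all masses in $I$ are at least $2m$, one of them is $m_0\ge\frac12$, and $H_I<m/n$;
\item the state $(y,\dot y)$ of the satellite relative to $\bar x_I$ is $\frac1n$-circular.
\end{enumerate}
Its \emph{orbital energy} is $E=2m\big(\frac12|\dot y|^2+U(y)\big)$.
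\end{definition}

\begin{proposition}\label{prop:step}
There are $n_0$ and $c>0$ such that the following holds for $n\ge n_0$. Let $\V=U$ on $\{|x|\ge\ell_{n+1}\}$. Take a state of level $n$ with $E\in[\frac12,2]$ and split its satellite into particles $a$ and $b$. Then an $\ell_n$-admissible solution of \eqref{eq:coupled} leads, in a finite time of length at least $1$, to a state of level $n+1$ with satellite $a$. Its orbital energy $E'$ satisfies $|E'-E|\le n^{-2}$. Along this solution,
\begin{equation}\label{eq:far}
|x_a-\bar x|\ge cL_n,\qquad|v_a-\bar v|^2\ge cL_n^\alpha .
\end{equation}
\end{proposition}

\begin{proof}
Write $L=L_n$, so that $m=L^{-\alpha}$. The symbol $\eps$ stands for any quantity bounded by $CL^{-c}$; it absorbs powers of $n$. The symbol $o(\cdot)$ refers to $n\to\infty$, uniformly in the state and in $\V$. Let $e_*=E/(2m)=\calE(\rho_*)$ and $\omega_*=\omega(\rho_*)$. Then $\rho_*\asymp L$. There are three phases, and we restart the clock in each of them.

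\medskip
\emph{Equations for Phases 1 and 2.} For $j\in\{a,b\}$ let $y_j=x_j-\bar x_I$, $\rho_j=|y_j|$ and $e_j=\frac12|\dot y_j|^2+U(y_j)$. We use only the couplings $B_{a0},B_{b0},B_{ab}$. The vector $u_j=m_0B_{j0}v_{j0}$ can be any vector orthogonal to $v_{j0}=\dot y_j-w_0\ne0$, by the choice
\[
B_{j0}=\frac{u_jv_{j0}^\top-v_{j0}u_j^\top}{m_0|v_{j0}|^2}.
\]
We choose $u_j$ so that $y_j$ stays on a prescribed moving circle,
\begin{equation}\label{eq:circle}
y_j=\rho_j(t)\,Q_j(t)(\cos\varphi_j,\sin\varphi_j,0,\dots,0)^\top,\qquad Q_j(t)\in SO(d),
\end{equation}
while the angle $\varphi_j$ remains an unknown. The prescribed functions will satisfy $\rho_a\asymp L$, $L^\theta\le\rho_b\le\rho_a$ and, for a constant $\sigma$ depending on the phase,
\[
|\dot\rho_j|/\rho_j+|\dot Q_j|\le\sigma\,\omega(\rho_j),\qquad|\ddot\rho_j|/\rho_j+|\ddot Q_j|\le\sigma\,\omega(\rho_j)^2 .
\]
Let $\mu$ be the supremum of $\max_j|e_j/\calE(\rho_j)-1|$ over the elapsed part of the current phase. We work under the bootstrap hypotheses
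\begin{equation}\label{eq:boot}
\sigma+\mu\le n^{-1/2},\qquad H_I\le n^{-1/2}m ,
\end{equation}
which will be strictly improved. They imply $|\dot y_j|\asymp\rho_j^{\alpha/2}$ and, by \eqref{eq:cluster}, $|\xi_k|\le1$.

By Taylor's formula and $\sum m_k\xi_k=0$, the cluster gives particle $j$ the acceleration
\[
-M\nabla U(y_j)+u_j+O\big(\rho_j^{\alpha-3}\|\xi\|^2+\rho_j^{\alpha/2-\beta}\big),\qquad M=1-2m .
\]
The error is $\eps/L$, since $\|\xi\|^2\le C/L$ and $\rho_j^{\alpha/2-\beta}\le L^{-\theta(1+\delta)}$. Subtracting the acceleration of $\bar x_I$, we find
\begin{equation}\label{eq:y}
\ddot y_b+\nabla U(y_b)=u_b+\frac mM(u_a+u_b)+m\big[G+\nabla U(y_b)-\nabla U(y_a)\big]+\frac\eps L ,
\end{equation}
where $G=-\psi(|x_{ba}|)v_{ba}-\nabla\V(x_{ba})+B_{ab}v_{ba}$. The same equation holds with $a$ and $b$ exchanged. For admissible $B_{ab}$ we have $m|G|\le CL^{-\alpha/2}$.

Let $\mathbf t_j$ be the unit tangent of the circle \eqref{eq:circle}, oriented so that $\dot\varphi_j>0$ initially. Since $|\dot y_j|^2=\rho_j^2\omega(\rho_j)^2+2(e_j-\calE(\rho_j))$, differentiation of \eqref{eq:circle} gives
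\[
\dot\varphi_j=\omega(\rho_j)\big(1+O(\sigma+\mu)\big),\qquad
\ddot y_j+\nabla U(y_j)=\rho_j\ddot\varphi_j\mathbf t_j+O\big((\sigma+\mu)\rho_j^{\alpha-1}\big).
\]
The direction of $v_{j0}$ is $\mathbf t_j+o(1)$, and $m/M=o(1)$. Hence the two equations \eqref{eq:y} form a uniformly invertible linear system for the scalars $\rho_j\ddot\varphi_j$ and the vectors $u_j\perp v_{j0}$. Solving it yields a closed ODE for $\varphi_a,\varphi_b$ and the cluster. Its solution solves \eqref{eq:coupled} and continues as long as \eqref{eq:boot} holds. We first obtain $m(|u_a|+|u_b|)\le C/L$, and then
\begin{equation}\label{eq:u}
|u_j|\le C(\sigma+\mu+\eps)\rho_j^{\alpha-1}.
\end{equation}
Thus $B_{a0}$ and $B_{b0}$ are $\ell_n$-admissible for large $n$.

The cluster feels tidal forces, alignment, and the recoil of $u_a,u_b$. With $\bar g=m(\nabla U(y_a)+\nabla U(y_b))$ we have $\|g-\bar g\|\le Cm\sqrt{H_I}+C(\sigma+\mu+\eps)/L$. Lemma \ref{lem:damp} with $K=1$ gives
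\begin{equation}\label{eq:HI}
\sqrt{H_I(t)}\le2\exp(-c_1t)\sqrt{H_I(0)}+C(\sigma+\mu+\eps)/L .
\end{equation}

\medskip
\emph{Phase 1: reversing the orbit of $b$.} This phase has length $n^2/\omega_*\ge n^2$, and $B_{ab}=0$. Choose coordinates such that the initial $y,\dot y$ lie in the plane of the first two axes. Let $\rho_a=\rho_b$ start with the given value and derivative and equal $\rho_*$ for $t\ge1/\omega_*$. Let $Q_a$ be the identity. Let $Q_b$ be a rotation in the plane of the second and third axes, whose angle increases smoothly from $0$ to $\pi$ and is constant near both ends of the phase. The initial state is $\frac1n$-circular, so this is possible with $\sigma=C/n$.

Since $u_j\cdot\dot y_j=u_j\cdot w_0$, equation \eqref{eq:y} gives $|\dot e_j|\le C$. Hence $|e_j-e_*|\le Cn^2L^{1-\alpha/2}=\eps L^\alpha$ and $\mu\le C/n$. By \eqref{eq:HI} and $L^{-2}\le m$, we get $H_I\le Cm/n$. This improves \eqref{eq:boot}. At the end of the phase, $a$ and $b$ move on the same circle in opposite directions, and
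\begin{equation}\label{eq:end1}
e_j=(1+\eps)\,\calE(\rho_*),\qquad\sqrt{H_I}\le C/(nL).
\end{equation}

\medskip
\emph{Phase 2: transfer of energy.} We keep $Q_a,Q_b$ fixed. Let $\chi$ be a smooth nondecreasing function with $\chi=0$ near $0$ and $\chi=1$ on $[1,\infty)$. We prescribe
\[
\ddt\rho_b^{\alpha/2}=-\frac{\chi(\omega_*t)}{nL},\qquad\calE(\rho_a)+\calE(\rho_b)=2e_* ,
\]
until $\rho_b=L^\theta$. This takes a time $\tau\le CnL^{\beta_*}$. Differentiating these relations shows that $\sigma=C/L$ is allowed. We add the bootstrap hypothesis $\mu\le n^{-2}$. By \eqref{eq:HI} and \eqref{eq:end1}, $\sqrt{H_I}\le C/(nL)$, which improves the second part of \eqref{eq:boot}. We now choose $B_{ab}$ and show that $\mu\le\eps$.

The angle between $y_a$ and $y_b$ is $\varphi=\varphi_a+\varphi_b$. Divide the phase into \emph{windows} on which $\varphi$ increases by $2\pi$; the last may be incomplete. A complete window has length $T_w\asymp1/\omega(\rho_b)$. On it, the radii are constant up to a factor $1+\eps$, and $\dot\varphi$ and $|\dot y_j|$ are constant up to a factor $1+o(1)$. Since $|x_{ab}|\ge cL\dist(\varphi,2\pi\mathbb Z)$ and $\beta>1$,
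\begin{equation}\label{eq:pass}
\int_{\text{window}}\psi(|x_{ab}|)\,\dd t\le CT_w/L .
\end{equation}
Let $J$ be the rotation by $\pi/2$ in the plane of motion, extended by zero. We set
\[
B_{ab}=\pm c_2\,\omega_*\sgn(\sin\varphi)\,\mathbf 1_{\{|\sin\varphi|\ge1/2\}}\,J ,
\]
where the sign is chosen at the start of each window. On its support $|x_{ab}|\ge\rho_a/2$, so $B_{ab}$ is $\ell_n$-admissible for a small constant $c_2>0$.

Put $\Delta=e_b-\calE(\rho_b)$. We have $|u_b\cdot w_0|=o(\rho_b^{\alpha-1}/L)$, $\alpha-1\le\alpha/2$ and $|\ddt\calE(\rho_b)|\le C\rho_b^{\alpha/2}/(nL)$. Therefore \eqref{eq:y} and \eqref{eq:u} give
\begin{equation}\label{eq:Delta}
\dot\Delta=m\,\dot y_b\cdot B_{ab}v_{ba}+m\,\dot y_b\cdot\big[\nabla\V(x_{ab})-\nabla U(y_a)\big]-m\,\psi(|x_{ab}|)\,\dot y_b\cdot v_{ba}+o\big(\rho_b^{\alpha/2}/L\big).
\end{equation}
We integrate over a complete window and use $\rho_b^{\alpha/2}T_w\asymp\rho_b$.
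\begin{itemize}
\item We have $\dot y_b\cdot Jv_{ba}=-|\dot y_a||\dot y_b|(\sin\varphi+o(1))$. So the first term contributes an amount of modulus $\asymp\rho_b/L$, with the sign of our choice.
\item The second term is bounded by $C\rho_b^{\alpha/2}/L$. The times with $\dist(\varphi,2\pi\mathbb Z)<1/n$ thus contribute $o(\rho_b/L)$. At all other times $|x_{ab}|\ge cL/n>\ell_{n+1}$, so that
\[
\mathbf t_b\cdot\big[\nabla\V(x_{ab})-\nabla U(y_a)\big]=-\rho_a\sin\varphi\,\big[\omega(|x_{ab}|)^2-\omega(\rho_a)^2\big].
\]
For frozen radii this is odd and $2\pi$-periodic in $\varphi$. Freezing the radii changes it by $\eps L^{\alpha-1}$. Hence the second term contributes $o(\rho_b/L)$ in total.
\item By \eqref{eq:pass} and $|v_{ab}|T_w\le CL$, the third term contributes at most $Cm\rho_b^{\alpha/2}\le C\rho_b^{-\alpha/2}\rho_b/L=o(\rho_b/L)$.
\end{itemize}
The same bounds show that $\Delta$ varies by at most a constant $C_1$ on any window. We choose the sign so that the first term opposes the value of $\Delta$ at the start of the window. If $|\Delta|\ge C_1$ there, then $|\Delta|$ decreases by at least $c\rho_b/L$ over a complete window, whereas $\calE(\rho_b)$ decreases by only $O(\rho_b/(nL))$. Induction over the windows and \eqref{eq:end1} give
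\begin{equation}\label{eq:Db}
|\Delta|\le\frac{|\Delta(0)|}{e_*}\,\calE(\rho_b)+3C_1\le\eps\,\calE(\rho_b).
\end{equation}

We control $e_a$ by the energy balance. The Hamiltonian equals $m(e_a+e_b)+O(m)$, and
\[
D\le CH_I+Cm\big(\rho_a^{\alpha-\beta}+\rho_b^{\alpha-\beta}\big)+Cm\,\psi(|x_{ab}|).
\]
Here $\rho_j^{\alpha-\beta}\le\eps L^{\alpha/2-1}$. Using also \eqref{eq:HI}, \eqref{eq:pass} and $\tau\le CnL^{\beta_*}\le CnL^2$, we obtain $\int D\,\dd t\le\eps+Cn\mu^2$. Hence $|e_a+e_b-2e_*|\le(\eps+Cn\mu^2)L^\alpha$. Together with \eqref{eq:Db} this gives $\mu\le\eps+Cn\mu^2$. Since $\mu\le n^{-2}$, we conclude that $\mu\le\eps$, which closes the bootstrap. At the end of the phase,
\[
e_a=(1+\eps)\,\calE(\rho_a)=2e_*+\eps L^\alpha,\qquad e_b\le CL^{\theta\alpha}.
\]

\medskip
\emph{Phase 3: absorption of $b$.} We switch off all couplings and replace $I$ by $I\cup\{b\}$. This changes the center of mass of the cluster by $\eps L$ and its velocity by $\eps L^{\alpha/2}$. Now $H_I(0)\le CmL^{\theta\alpha}$. Let $y=x_a-\bar x_I$ and $K=C_2L^\theta$ with a large constant $C_2$. The phase has length $n^2K^\beta$.

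As long as $|\xi_k|\le K$, and $|y|$ and $|\dot y|$ stay within a factor $2$ of their initial values, \eqref{eq:cluster} gives
\[
\|g-m\nabla U(y)\|\le CL^{-2}K^{1-\alpha/2}\sqrt{H_I}+CL^{-\alpha/2-\beta}.
\]
By \eqref{eq:theta}, $K^{\beta+1-\alpha/2}=K^{2+\delta}=\eps L^2$. So Lemma \ref{lem:damp} applies and yields
\[
\sqrt{H_I(t)}\le2\exp(-c_1K^{-\beta}t)\sqrt{H_I(0)}+\eps\sqrt m .
\]
By \eqref{eq:cluster} this implies $|\xi_k|<K$ if $C_2$ is large. At the end of the phase it gives $H_I\le\eps m$.

Moreover, $\|\xi\|^2\le CmK^2$, and Taylor's formula gives
\[
|\ddot y+\nabla U(y)|\le CL^{-3}K^2+CL^{\alpha/2-\beta}.
\]
Since $K^{2+\beta}=K^{2+\delta}K^{\beta_*}\le\eps L^{3+\alpha/2}$, the integral of the right-hand side over the phase is $\eps L^{\alpha/2}$. Hence the energy $e$ of $y$ and its angular momentum $\Lambda=|y\wedge\dot y|$ change only by factors $1+\eps$. With $\rho=|y|$ we have
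\[
e=\tfrac12\dot\rho^2+U_\Lambda(\rho),\qquad U_\Lambda(\rho)=\frac{\Lambda^2}{2\rho^2}+U(\rho),\qquad U_\Lambda''(\rho)\ge\frac{3\Lambda^2}{\rho^4}.
\]
The minimum of $U_\Lambda$ is attained at the radius $\rho_\Lambda$ of a circular orbit and equals $\calE(\rho_\Lambda)$. By Phase 2, $e-\calE(\rho_\Lambda)\le\eps L^\alpha$ initially, and therefore throughout. Thus $y$ stays $\eps$-circular, which closes the bootstrap.

The final state is of level $n+1$, and $E'=me=E+\eps$. In all three phases the distance of $a$ from the cluster is $\asymp L$ and its relative speed is $\asymp L^{\alpha/2}$. This gives \eqref{eq:far}.
\end{proof}

\subsection{Passage to the limit}

\begin{proof}[Proof of Theorem \ref{thm:escape}]
Increase $n_0$ so that $\sum_{n\ge n_0}2n^{-2}\le\frac12$, $\ell_{n_0}>2$, and $cL_n>4\ell_n$ for $n\ge n_0$, with $c$ from \eqref{eq:far}. For $n\ge n_0$ we construct a time $T_n$, a potential
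\[
\V^n=U+\sum_{n_0\le k<n}Z_k,\qquad\supp Z_k\subset\{\ell_k<|x|<\ell_{k+2}\},\qquad|\nabla Z_k|\le\frac\eta2|\nabla U|,
\]
and a solution $z^n$ of \eqref{eq:coupled} with this potential. It is $\ell_n$-admissible and $\ell_n$-simple on $[0,T_n]$. It ends in a state of level $n$ whose orbital energy satisfies $|E_n-1|\le\sum_{n_0\le k<n}2k^{-2}$. Each point lies in at most two of the supports. Hence $\V^n$ satisfies \eqref{eq:close}, and $\V^n=U$ on $\{|x|\ge\ell_{n+1}\}$.

We start with $T_{n_0}=0$, a cluster consisting of one particle, and a satellite on a circular orbit with $E_{n_0}=1$. Given $z^n$, we split its satellite on all of $[0,T_n]$ and extend the solution by Proposition \ref{prop:step} up to a time $T_{n+1}\ge T_n+1$. We then apply Proposition \ref{prop:real} with $T'=T_n$ and $(\ell,\ell',\ell'')=(\ell_n,\ell_{n+1},\ell_{n+2})$. This gives $Z_n$ and $z^{n+1}$. Being of level $n+1$ is an open condition. It does not involve $Z_n$, because the final cluster has diameter at most $2$. So we can choose the perturbation smaller than $2^{-n}$, and so small that the level is preserved and the orbital energy changes by at most $n^{-2}$.

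Now introduce a particle $0$ of mass $1-2^{1-n_0}$ and particles $k\ge n_0$ of mass $m_k=2^{-k}$. In $z^n$, let particle $k$ with $n_0\le k<n$ be the particle $b$ of step $k$, and let all particles $k\ge n$ follow the satellite. Their masses add up to its mass $2^{1-n}$. On every bounded interval $[0,T]$, the $z^n$ converge to bounded trajectories $(x_k,v_k)$, uniformly in $t$ and $k$.

The sum $\V=U+\sum_kZ_k$ is locally finite. Thus $\V$ is smooth and even and satisfies \eqref{eq:close}. For fixed $T$ and large $n$, all distances in $z^n$ on $[0,T]$ are less than $\ell_n$. Hence its couplings vanish on $[0,T]$, and $\V^n=\V$ at all relevant points. The limit therefore solves the countable system \eqref{eq:coupled} with potential $\V$ and no couplings. In the center of mass frame, uniqueness for this system in $\ell^\infty$ identifies the trajectories with the characteristics \eqref{eq:char}. So
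\[
f_t=\sum_km_k\,\delta_{(x_k(t)-\bar x(t),\,v_k(t))}
\]
is the solution of \eqref{eq:MF} with datum $f_0\in\calP_{c,0}$.

For $t\in[T_n,T_{n+1}]$, the particles $k>n$ are within $C2^{-n}$, in position and velocity, of the particle $a$ of step $n$. Their total mass is $2^{-n}=L_n^{-\alpha}$. For large $n_0$, \eqref{eq:far} yields
\[
\int|v-\bar v|^q\,\dd f_t\ge c_qL_n^{\alpha(q/2-1)},\qquad\int|r|^p\,\dd f_t\ge c_pL_n^{p-\alpha}
\]
for $q\ge2$ and $p>\alpha$. Since $T_n\to\infty$ and $L_n\to\infty$, the theorem follows.
\end{proof}

\section{Conclusion and outlook}

For the class of Assumption \ref{ass} in dimension $d\ge3$, with smooth alignment strength, mean-field flocking has the critical exponent $1+\alpha/2$. Up to this exponent each doubling of the largest particle energy costs a fixed amount of dissipation. Beyond it the costs can be summable, and energy can escape to infinity.

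The construction uses $d\ge3$, atomic data and a non-radial potential without a uniform Hessian bound. We do not know whether the threshold is the same for $d\le2$, for absolutely continuous data, for radial potentials or for potentials with bounded Hessian. Attractive forces that decay at infinity, such as those of Morse type, are not covered by either theorem.

\end{document}
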